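# THE PRICE OF BLACK-BOX ROBUSTNESS FOR COMBINATORIAL OPTIMIZATION SOLVERS: ENHANCEMENT AND IMPOSSIBILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A combinatorial optimization (CO) solver that performs well on random instances can fail after a small adversarial change. A recent proposal repairs such failures at inference time, by calling the solver on other instances and reusing its solutions. We determine, up to logarithmic factors, what any black-box method can guarantee in this way. Costs are 1-Lipschitz in the instance, and the loss of a method is its expected cost under attack minus the solver's expected cost on clean instances. When $m\gtrsim\log n$ entries of a uniformly random $n$-bit instance are flipped, the best loss attainable with polynomially many queries is $\widetilde\Theta(\sqrt{nm})$, although unlimited queries attain $m$. For log-concave instance distributions and perturbations of radius $\eta$ in an arbitrary norm, the best loss is $\widetilde\Theta(d\eta)$, where $d$ is the Banach–Mazur distance from that norm to Euclidean space. Thus every solver can be made robust at nearly the unavoidable cost if and only if the threat norm is nearly Euclidean. The lower bounds hold for adaptive methods with unlimited computation, and for solvers that are exactly optimal on almost all instances.

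## 1 INTRODUCTION

CO solvers, learned or hand-designed, are commonly judged by their average cost on a distribution of instances. This average says little about behavior under attack. Empirical studies find hard instances close to ordinary ones for many kinds of solvers [12; 21].

The starting point of this work is [2], which makes two contributions. It uses randomized smoothing to bound how far the distribution of a solver's cost can move under binary or real-valued perturbations. It also proposes a training-free enhancement, which samples nearby instances, solves them, and keeps the solution that is best for the given instance. The enhancement usually helps in experiments, but there is no bound on how much of the damage it repairs.

This raises a general question. *Can black-box access to a solver that is good on average be turned into a solver that stays good under attack?* With unlimited search the answer is yes, because the clean instance is nearby and its solution is still good. The difficulty is to find a comparable solution with polynomially many calls. The attacker may move into a region where the solver fails on almost every nearby instance.

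We show that the answer is governed by the geometry of the perturbations. **Our contributions are:**

**1) A characterization.** For every norm, the price of black-box robustness equals the distance of the norm from a Euclidean one, up to logarithmic factors. For $m$ bit flips the corresponding price is $\sqrt{n/m}$.

**2) Lower bounds for all adaptive methods.** We construct solvers that withhold a good solution whenever the instance carries a mark specific to that solution. The mark is invisible until the solution has been found, and the solution cannot be found until the mark has been removed.

**3) Enhancement with matching guarantees.** We give training-free methods that attain these bounds up to logarithmic factors. For Euclidean attacks on any log-concave distribution, the loss exceeds the attack radius by only a logarithmic factor.

## 2 PRELIMINARIES AND RELATED WORK

The closest earlier results concern computational concentration of measure [22; 11; 3]. They move a *clean* random point into a large set using membership queries. The lower bounds of [11] cover nonadaptive algorithms and algorithms that query only nearby points. Here the starting point is adversarial and the algorithm is unrestricted. Appendix A discusses further work and the origins of our tools.

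### 2.1 Randomized Smoothing

Gaussian smoothing [8; 2] runs the solver on $H+z$ with $z\sim\mathcal N(0,\sigma^2I_n)$. To mask an attack of Euclidean length $\eta$, one takes $\sigma\gtrsim\eta$. The solver then sees an instance at distance about $\sigma\sqrt n$ from the given one. The Lipschitz estimate for reusing its solution is therefore at least of order $\eta\sqrt n$.

### 2.2 CO Problem Setting and Robustness Metric

A *problem* consists of a metric space $\Omega$ of instances, a finite set $S$ of solutions, and a cost $c:S\times\Omega\to[0,M]$ with

$$|c(s,H)-c(s,H')|\le \operatorname{dist}(H,H')\qquad\text{for all } s,H,H'. \tag{1}$$

Other Lipschitz constants are handled by rescaling. Instance-dependent constraints are covered when violations carry a Lipschitz penalty or repair cost.

A *solver* is any measurable map $f:\Omega\to S$. Its actual cost $\varphi(H)=c(f(H),H)$ need not be continuous. Clean instances follow a known distribution $\mu$.

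A *$q$-query wrapper* $\mathcal A$ is a randomized algorithm that knows $\mu$, $S$, $M$ and the attack radius. It receives an instance, makes at most $q$ adaptive queries, and outputs any element of $S$. Queries are of two kinds:

- A *solver query* submits any instance $y$ and receives $f(y)$.
- A *solution query* submits any $s\in S$ and receives the whole function $c(s,\cdot)$.

The lower bounds place no limit on computation. Running the solver on a smoothed instance, and the sample-and-select enhancement of [2], are wrappers of this kind.

An *attack of radius $\eta$* is a random instance $H'$, jointly distributed with $H\sim\mu$, such that $\operatorname{dist}(H,H')\le\eta$. It may depend on $c$, $f$ and $\mathcal A$, but not on the wrapper's coins. We define

$$\operatorname{Loss}(\mathcal A)=\sup_{\text{attacks}}\ \mathbb E\,c(\mathcal A(H'),H')-\mathbb E_\mu\varphi . \tag{2}$$

The clean cost $\mathbb E_\mu\varphi$ can be estimated from samples. A bound on the loss therefore certifies the expected cost under every attack. With unlimited queries the loss is at most $\eta$, since $\min_s c(s,H')\le\varphi(H)+\eta$.

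### 2.3 Perturbation Models

We follow the two models of [2]. In a *binary perturbation*, $\Omega=\{\pm1\}^n$ carries the Hamming distance, and the radius is written $m$. In a *tightness perturbation*, $\Omega=\mathbb R^n$. We allow any norm $\|\cdot\|$, whereas [2] uses $\ell_2$.

The *Banach–Mazur distance* of $\|\cdot\|$ from Euclidean space is the least $d$ for which some Euclidean norm $|\cdot|$ satisfies

$$\|x\|\le|x|\le d\|x\|\qquad\text{for all }x. \tag{3}$$

The minimum is attained, and John's theorem gives $d\le\sqrt n$ [26]. Throughout, $n\ge2$, $q\ge1$, logarithms are natural, and $C$ denotes an absolute constant.

## 3 METHODOLOGY

Sec. 3.1 states the upper and lower bounds. Sec. 3.2 describes the wrappers, and Sec. 3.3 describes the solvers that no wrapper can repair.

### 3.1 Optimal Certified Robustness of CO Solvers

**Theorem 3.1 (Price of Robustness against Binary Perturbation).** *Let $\mu$ be uniform on $\{\pm1\}^n$, and let $1\le m\le n$.*

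*(a) There is a wrapper with $\operatorname{poly}(n,M)$ queries such that, for every problem and solver,*

$$\operatorname{Loss}\le\sqrt{\tfrac12\,nm\log(en/m)}+1 .$$

*(b) Suppose $C\log(nq)\le m\le n/(C\log^2(nq))$. For every $q$-query wrapper there are a problem with $M=2n$ and a solver for which*

$$\operatorname{Loss}\ge\frac{\sqrt{nm}}{C\log(nq)} .$$

*The costs are affine in the instance, and the solver is exactly optimal on all but a $1/n$ fraction of instances.*

For polynomial $q$, an attack of $O(\log n)$ flips thus forces a loss of order $\sqrt{n/\log n}$, while changing the optimum by only $O(\log n)$. For $m$ between $n^{\epsilon}$ and $n^{1-\epsilon}$, a loss of $O(m)$ requires $\exp(n^{\Omega(\epsilon)})$ queries.

**Theorem 3.2 (Price of Robustness against Tightness Perturbation).** *Let $\|\cdot\|$ be any norm on $\mathbb R^n$, with Banach–Mazur distance $d$ from Euclidean space. Put $Q=2+n+(M+\mathbb E_\mu\|H\|)/\eta$.*

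*(a) For every log-concave $\mu$ and every $\eta>0$, there is a wrapper with $\operatorname{poly}(Q)$ queries such that, for every problem and solver,*

$$\operatorname{Loss}\le C\,d\,\eta\log Q .$$

*(b) For every $q$ there are a Gaussian $\mu$ and a radius $\eta$, with $M=1$ and $Q\le4n$, such that every $q$-query wrapper has*

$$\operatorname{Loss}\ge\frac{d\,\eta}{C\log^3(nq)}$$

*for some problem and solver. The solver is exactly optimal outside a set of $\mu$-measure $1/n$.*

Consider a sequence of norms, with $Q$ polynomial in $n$. A loss of $\eta\operatorname{polylog}(n)$ can be guaranteed with polynomially many queries, for all log-concave distributions and all solvers, **if and only if** $d\le\operatorname{polylog}(n)$. For any norm, the best general strategy is, up to logarithms, to replace the threat ball by an ellipsoid.

Both theorems are proved in Appendix B.

### 3.2 Robustness Enhancement Method

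Both wrappers begin with the clean distribution, where the solver is good, and reveal the attacked instance gradually. They alter what is revealed whenever it would raise the solver's expected cost too much.

**Enhancement via binary edits.** Build $Z\in\{\pm1\}^n$ one entry at a time. Given $Z_{<i}$, let

$$\Delta_i=\mathbb E_{X\sim\mu}[\varphi(X)\mid X_{<i}=Z_{<i},X_i=1]-\mathbb E_{X\sim\mu}[\varphi(X)\mid X_{<i}=Z_{<i},X_i=-1].$$

Estimate $\Delta_i$ by an average $\widehat\Delta_i$ over random completions. Choose $Z_i$ to minimize $z\widehat\Delta_i/2+\mathbf 1\{z\ne H'_i\}$ over $z\in\{\pm1\}$. Finally, output $f(Z)$.

**Enhancement via steered observations.** Use coordinates in which the Euclidean norm in (3) is the standard one. Rescale instances and costs so that $d\eta=1$. For a step size $h$, define

$$\mu_{k,\theta}(dx)\propto\exp\big(\langle\theta,x\rangle-kh|x|^2/2\big)\,\mu(dx).$$

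Let $a_k(\theta)$ be the mean of this measure, and let $\Gamma_k(\theta)=\operatorname{Cov}(\varphi(X),X)\in\mathbb R^n$ under it. Start from $\theta_0=\tilde\theta_0=0$. For $k=1,\dots,K$:

1. By sampling, compute an estimate $\widehat\Gamma_k$ of $\Gamma_{k-1}(\tilde\theta_{k-1})$ and an estimate $\hat e_k$ of $e_k=a_{k-1}(\tilde\theta_{k-1})-a_{k-1}(\theta_{k-1})$.
2. Set $\alpha_k=-kh\,\widehat\Gamma_k$. Draw $\xi_k=H'+G_k/\sqrt h$ with a fresh $G_k\sim\mathcal N(0,I)$.
3. Set $\theta_k=\theta_{k-1}+h\xi_k$ and $\tilde\theta_k=\tilde\theta_{k-1}+h(\xi_k+\hat e_k+\alpha_k)$.

Finally, draw $Z\sim\mu_{K,\tilde\theta_K}$ and output $f(Z)$. Apart from its queries, this wrapper needs only arithmetic and samples from explicit log-concave distributions.

### 3.3 Solvers That Resist Enhancement

Take many random solutions, each useful on a tiny fraction of instances. Choose their number so that a typical instance has, with constant probability, exactly one useful solution. Give each solution its own secret mark. The solver returns the best solution whose mark is absent from the instance. The attacker writes the mark of the one useful solution.

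A query that resembles the attacked instance still carries the mark, so the solution is withheld. A query that does not resemble it has lost its correlation with the solution, so the solution is not useful there. In both cases the solver answers as if the solution did not exist, and adaptivity is of no help.

For this to work, the mark must survive every change that preserves the solution's usefulness. For it to hurt, the mark must be cheap to write. In a general norm, we obtain both properties from the contact points of the optimal ellipsoid in (3). The cheapest and the most expensive directions carry probability distributions with the *same covariance* (Lemma B.2). A wrapper therefore cannot disturb the first family while sparing the second.

## 4 APPLICATIONS

### 4.1 Prices of Common Threat Models

Table 1 lists the optimal ratio of loss to radius, up to logarithmic factors. For each norm in the table, the hard distribution can be taken to be a standard Gaussian (see the remark after Lemma B.2).

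**Table 1: Price of black-box robustness with polynomially many queries.**

| Perturbation | Loss / radius |
|---|---|
| $m\gtrsim\log n$ bit flips | $\sqrt{n/m}$ |
| $\ell_2$ | $1$ |
| $\ell_p$, $1\le p\le\infty$ | $n^{\lvert 1/2-1/p\rvert}$ |
| Spectral norm on $N\times N$ matrices | $\sqrt N$ |

### 4.2 Guarantees for Specific Tasks

**Task I: Maximum Cut.** Take a uniformly random graph on $N$ vertices, and let the cost be the number of uncut edges. By Theorem 3.1(a), any solver can be protected against $m$ edge edits at a loss of $O(N\sqrt{m\log(eN^2/m)})$. This is $o(N^2)$ whenever $m=o(N^2)$.

**Task II: Euclidean Traveling Salesman.** Take $N$ uniform cities in the unit square, where optimal tours have length of order $\sqrt N$. Tour length is $2\sqrt N$-Lipschitz in the coordinate vector. An attack that moves every city by at most $\epsilon/\sqrt N$, with $\epsilon\le1$, has Euclidean radius $\epsilon$. Apply Theorem 3.2(a) with lengths capped at $4N$, a cap that no attacked instance reaches. Any solver can then be protected at a loss of $O(\epsilon\sqrt N\log(N/\epsilon))$.

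## 5 CONCLUSION AND OUTLOOK

Training-free enhancement can provably repair an arbitrary solver against Euclidean attacks on log-concave instances. Against other norms, and against edits of discrete constraints, it pays a price that we have determined up to logarithmic factors.

The guarantees are averages over the clean distribution, and the polynomial query bounds are not practical. The lower bounds use constructed problems. They limit general-purpose wrappers and leave room for methods that use the structure of a particular problem or solver. Closing the logarithmic gaps remains open, most notably when a small constant fraction of the bits is flipped.

## REFERENCES

[1] O. B. Ader. An affine invariant of convex regions. *Duke Math. J.*, 1938.

[2] Anonymous. Towards provably robust combinatorial optimization solvers: Certification and enhancement. Submission to ICLR 2027.

[3] S. Beigi, O. Etesami, M. Mahmoody, and A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. *ISAAC*, 2025.

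[4] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[5] S. Chawla, N. Immorlica, and B. Lucier. On the limits of black-box reductions in mechanism design. *STOC*, 2012.

[6] B. Chen and G. Wornell. Quantization index modulation. *IEEE Trans. Inf. Theory*, 2001.

[7] I. Cox, J. Kilian, F. T. Leighton, and T. Shamoon. Secure spread spectrum watermarking for multimedia. *IEEE Trans. Image Process.*, 1997.

[8] J. Cohen, E. Rosenfeld, and Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

[9] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.

[10] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

[11] O. Etesami, S. Mahloujifar, and M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. *SODA*, 2020.

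[12] S. Geisler, J. Sommer, J. Schuchardt, A. Bojchevski, and S. Günnemann. Generalization of neural combinatorial solvers through the lens of adversarial robustness. arXiv:2110.10942.

[13] E. Gergatsouli, B. Lucier, and C. Tzamos. The complexity of black-box mechanism design with priors. *EC*, 2019.

[14] S. Goldwasser, M. Kim, V. Vaikuntanathan, and O. Zamir. Planting undetectable backdoors in machine learning models. *FOCS*, 2022.

[15] S. Goldwasser, J. Shafer, N. Vafa, and V. Vaikuntanathan. Oblivious defense in ML models: Backdoor removal without detection. arXiv:2411.03279.

[16] F. Grundbacher and T. Kobos. On certain extremal Banach–Mazur distances and Ader's characterization of distance ellipsoids. Preprint, 2024.

[17] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[18] M. Ivkov and T. Schramm. Fast, robust approximate message passing. arXiv:2411.02764.

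[19] Y. T. Kalai, I. Komargodski, and R. Raz. A lower bound for adaptively-secure collective coin-flipping protocols. *DISC*, 2018.

[20] A. Kumar, A. Levine, T. Goldstein, and S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. *ICML*, 2020.

[21] H. Lu et al. ROCO: A general framework for evaluating robustness of combinatorial optimization solvers on graphs. *ICLR*, 2023.

[22] S. Mahloujifar and M. Mahmoody. Can adversarially robust learning leverage computational hardness? *ALT*, 2019.

[23] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.

[24] W. Nie et al. Diffusion models for adversarial purification. *ICML*, 2022.

[25] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[26] N. Tomczak-Jaegermann. *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*. Longman, 1989.

[27] G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, and J. Li. Randomized smoothing of all shapes and sizes. *ICML*, 2020.

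## A RELATED WORK

### A.1 Robustness of Solvers and Classifiers

Dimension-dependent limits of smoothing certificates are known [20; 27]. They concern classifiers and do not cover adaptive search with verifiable costs. Ivkov and Schramm [18] make approximate message passing robust, using a description of the algorithm. Goldwasser et al. [15] give black-box defenses for predictors whose target function has Fourier or polynomial structure.

### A.2 Origins of the Upper Bounds

The binary wrapper is the influence-based tampering rule of [19; 22], analyzed by Marton's entropy argument [23]. We include it to show that Theorem 3.1(b) is tight up to logarithms. The continuous wrapper steers Eldan's stochastic localization [10], in the form of noisy observations [9]. It is related in spirit to diffusion purification [24].

### A.3 Origins of the Lower Bounds

Hiding a valuable solution behind an algorithm is an idea from black-box mechanism design [5; 13], where the goal is truthfulness. Misbehavior triggered by a secret pattern comes from work on backdoors [14]. Our marks are versions of correlation and quantization watermarks [7; 6]. Lemma B.2 is known [1; 16], and we include its short proof. To our knowledge, the use of a solution and a mark that conceal each other is new, as is the resulting characterization.

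## B PROOF DETAILS OF THEORETICAL RESULTS

Besides Hoeffding's inequalities [17], which also hold for sampling without replacement, we use two published facts.

**Cramér's estimate** [25, Ch. VIII]. Let $S_\ell$ be a sum of $\ell$ independent uniform signs, with $\ell$ large. For $1\le x\le2\ell^{1/6}$, the probability $\Pr[S_\ell>x\sqrt\ell]$ is within absolute constant factors of $x^{-1}e^{-x^2/2}$.

**Brascamp–Lieb inequality** [4]. If $\mu$ is log-concave and $k\ge1$, the covariance of $\mu_{k,\theta}$ is at most $I/(kh)$. This covariance is the Jacobian of $a_k$, so $a_k$ is $1/(kh)$-Lipschitz.

The symbol $\gtrsim$ hides an absolute positive constant.

### B.1 A Common Lemma for the Lower Bounds

A *card* is a random triple $(g,V,\tau)$ with the following parts:

- a 1-Lipschitz *gain* $g:\Omega\to(-\infty,W]$;
- a *veto set* $V\subseteq\Omega$;
- a *marking map* $\tau:\Omega\to\Omega$ that moves each point by at most $\eta$.

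The card is *exposed* at $y$ if $g(y)>0$ and $y\notin V$. Let $H\sim\mu$ be independent of the card. Assume that, for some $0<p\le1/4$ and $\gamma,\epsilon>0$:

- **(A1)** $\Pr[g(y)>0]\le p$ for every $y$, and $\mathbb E\max\{g(H),0\}\ge\gamma p$.
- **(A2)** $\Pr[g(H)>0,\ H\in V]\le\epsilon p$.
- **(A3)** For every fixed measurable map $y:\Omega\to\Omega$,
$$\Pr[g(H)>0\text{ and the card is exposed at }y(\tau(H))]\le\epsilon p .$$

A *deck* consists of $N=\lfloor1/(2p)\rfloor$ independent cards $(g_a,V_a,\tau_a)$. It defines a problem with solutions $0,1,\dots,N$, where $g_0=0$ and the cost of $a$ is a fixed constant minus $g_a$. The solver returns the exposed card of largest gain, breaking ties by index. It returns $0$ if no card is exposed.

Let $E_a$ be the event that $a$ is the only index with $g_a(H)>0$. The attack sets $H'=\tau_a(H)$ on $E_a$, and $H'=H$ if no $E_a$ occurs.

**Lemma B.1.** *Over the random deck and $H$, the solver is suboptimal with probability at most $\epsilon$. If $s$ is the output of any $q$-query wrapper on $H'$, then*

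$$\mathbb E\,g_{f(H)}(H)-\mathbb E\,g_s(H')\ \ge\ \tfrac3{16}\gamma-\eta-W(q+1)(p+\epsilon). \tag{4}$$

*Proof.* Note that $1/4\le Np\le1/2$. Write $g^*(H)=\max_{0\le a\le N}g_a(H)$. The solver is optimal unless some card has $g_a(H)>0$ and $H\in V_a$. By (A2), this has probability at most $N\epsilon p\le\epsilon/2$. The solver's gain is never negative, so

$$\mathbb E\,g_{f(H)}(H)\ge\mathbb E\,g^*(H)-W\epsilon/2. \tag{5}$$

On $E_a\cap\{s\ne a\}$ we have $g_s(H)\le0=g^*(H)-g_a(H)$. Together with the Lipschitz property, this gives

$$\mathbb E\,g_s(H')\le\mathbb E\,g^*(H)+\eta-\sum_a\mathbb E[g_a(H)\mathbf 1_{E_a}]+W\sum_a\Pr[E_a,\ s=a]. \tag{6}$$

By (A1) and independence of the cards, the first sum is at least $N\gamma p(1-Np)\ge3\gamma/16$.

To bound the second sum, independently draw $H$, a *dummy deck* of $N$ cards, and one extra card $(g,V,\tau)$. The *dummy run* executes the wrapper on input $\tau(H)$ with the dummy deck. Say that it *mentions* $a$ if $a$ is a solver answer, the subject of a solution query, or the output. It mentions at most $q+1$ indices.

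For each $a$, replacing card $a$ of the dummy deck by the extra card produces a correctly distributed deck. For that deck, $E_a$ implies that $g(H)>0$ and that the wrapper's input is $\tau(H)$. Compare the run on that deck with the dummy run, using the same coins. Suppose the dummy run never mentions $a$, and the extra card is exposed at none of its solver queries. Then, by induction on the queries, both runs receive the same answers, and neither outputs $a$. Hence

$$\Pr[E_a,\ s=a]\le\Pr[g(H)>0,\ a\text{ is mentioned}]+\Pr[g(H)>0,\ \text{a dummy query exposes the extra card}].$$

The first terms sum over $a$ to at most $(q+1)p$. Given the dummy deck and the coins, each dummy query is a fixed function of $\tau(H)$. So (A3) bounds each second term by $q\epsilon p$. Therefore

$$\sum_a\Pr[E_a,\ s=a]\le(q+1)p+q\epsilon/2 .$$

Combining this with (5) and (6) proves (4). ∎

### B.2 Proof of Theorem 3.1

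**Part (a).** Use $\lceil n^2M^2\rceil$ pairs of completions for each estimate, so that $\mathbb E|\widehat\Delta_i-\Delta_i|\le1/n$. Telescoping gives $\varphi(Z)=\mathbb E_\mu\varphi+\sum_iZ_i\Delta_i/2$. Put

$$\psi_i(b)=\min_{z\in\{\pm1\}}\big(z\widehat\Delta_i/2+\mathbf 1\{z\ne b\}\big).$$

By (1), the wrapper's expected cost is at most $\mathbb E_\mu\varphi+\sum_i\mathbb E\psi_i(H'_i)+1$.

We have $\psi_i(1)+\psi_i(-1)\le0$ and $|\psi_i(1)-\psi_i(-1)|\le1$. Moreover, $\psi_i$ depends only on $H'_{<i}$ and the coins. With $p_i=\Pr[H'_i=1\mid H'_{<i}]$, it follows that $\mathbb E\psi_i(H'_i)\le\mathbb E|p_i-\frac12|$. Pinsker's inequality, Cauchy–Schwarz and the chain rule give

$$\sum_i\mathbb E|p_i-\tfrac12|\le\sqrt{\tfrac n2\,\mathrm{KL}(\operatorname{law}(H')\,\|\,\mu)} .$$

Each value of $H'$ has probability at most $2^{-n}\sum_{j\le m}\binom nj\le2^{-n}(en/m)^m$. So the divergence is at most $m\log(en/m)$. ∎

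**Part (b).** Let $t=\lceil C_0\log(nq)\rceil$ for a large absolute constant $C_0$. Take $B=\lfloor m/t\rfloor$ disjoint blocks of $\ell=\lfloor n/B\rfloor$ coordinates, and ignore any remaining coordinates. If $C$ is large in terms of $C_0$, the hypothesis gives

$$B\ge\frac m{2t},\qquad \ell\ge\frac n{2B}\ge\frac{nt}{2m}\ge t^3 .$$

*The card for one block.* Independently choose a uniform $u\in\{\pm1\}^\ell$, a uniform $t$-element set $I\subseteq[\ell]$, and uniform signs $(w_i)_{i\in I}$. Set

$$g(y)=\tfrac12\big(\langle u,y\rangle-\sqrt{t\ell}\big),\qquad V=\Big\{y:\sum_{i\in I}w_iy_i\ge t/8\Big\}.$$

The map $\tau$ overwrites the coordinates in $I$ by $w$. Its radius is $t$, and we may take $W=n$.

*Condition (A1).* The probability $p=\Pr[g(y)>0]$ does not depend on $y$. By Cramér's estimate it is of order $t^{-1/2}e^{-t/2}$. The same estimate gives

$$\Pr\big[\langle u,y\rangle>(\sqrt t+1/\sqrt t)\sqrt\ell\,\big]\gtrsim p .$$

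Thus (A1) holds with $\gamma\gtrsim\sqrt{\ell/t}$.

*Condition (A2).* The vector $u$ is independent of $(H,I,w)$. By Hoeffding's inequality, the probability in (A2) is at most $pe^{-t/128}$.

*Condition (A3).* Write $H'=\tau(H)$ and $y=y(H')$. Given $I$, the point $H'$ is uniform. Hence $I$ is independent of $H'$. Also, $w_i=H'_i$ for $i\in I$.

First suppose $\langle y,H'\rangle\ge\ell/4$. Given $H'$, the sum $\sum_{i\in I}H'_iy_i$ consists of $t$ signs sampled without replacement, and its mean is at least $t/4$. So $y\notin V$ with probability at most $e^{-t/128}$. Since $u$ is independent of $(H,I,w)$, this case contributes at most $pe^{-t/128}$.

Now suppose $\langle y,H'\rangle<\ell/4$. Then $\langle y,H\rangle\le\ell/4+2t\le\ell/3$, so $|H+y|^2\le8\ell/3$. If $g(H)>0$ and $g(y)>0$, then $\langle u,H+y\rangle>2\sqrt{t\ell}$. Given $(H,I,w)$, this has probability at most

$$\exp\Big(-\frac{4t\ell}{2\cdot8\ell/3}\Big)=e^{-3t/4}\le pe^{-t/128},$$

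where the last step holds because $t$ is large. Thus (A2) and (A3) hold with $\epsilon=2e^{-t/128}$. For large $C_0$, both $p$ and $\epsilon$ are at most $(nq)^{-10}$.

*Combining the blocks.* Give each block an independent deck. A solution selects one index per block, and its cost is $n$ minus the sum of the selected gains. This cost is affine, is 1-Lipschitz, and lies in $[0,2n]$. The solver and the attack act blockwise, so at most $Bt\le m$ entries are flipped.

A wrapper for the whole problem induces a $q$-query wrapper for any one block, because the other blocks are independent of it and can be simulated. Sum (4) over the blocks. Averaged over the decks, the wrapper's cost under this attack exceeds the clean cost by at least

$$\tfrac3{16}B\gamma-m-n^2(q+1)(p+\epsilon).$$

By Markov's inequality, the decks whose solver is suboptimal on more than a $1/n$ fraction of instances have probability at most $nB\epsilon$. They contribute at most $2n^3\epsilon$ to the average. Some other choice of decks therefore has loss at least $\frac3{16}B\gamma-m-1$. Finally,

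$$B\gamma\gtrsim\sqrt{nB/t}\gtrsim\sqrt{nm}/t .$$

For large $C$, the condition $m\le n/(C\log^2(nq))$ makes $m+1$ less than half of $\frac3{16}B\gamma$. ∎

### B.3 Proof of the Lower Bound in Theorem 3.2

Choose coordinates in which an optimal Euclidean norm in (3) is the standard one. Define the *expensive* and the *cheap* unit vectors by

$$\mathcal E=\{u:|u|=1,\ \|u\|=1\},\qquad\mathcal C=\{v:|v|=1,\ \|v\|=1/d\}.$$

Both sets are compact, and both are nonempty because $d$ is minimal.

**Lemma B.2.** *Every $u\in\mathcal E$ satisfies $|\langle u,x\rangle|\le\|x\|$ for all $x$. There are distributions $\pi_{\mathcal E}$ on $\mathcal E$ and $\pi_{\mathcal C}$ on $\mathcal C$, each supported on at most $n^2$ points, with*

$$\mathbb E_{\pi_{\mathcal E}}uu^\top=\mathbb E_{\pi_{\mathcal C}}vv^\top=:\Sigma. \tag{7}$$

*Proof.* For $u\in\mathcal E$, take $\zeta$ with $\langle\zeta,u\rangle=1$ and $|\langle\zeta,x\rangle|\le\|x\|\le|x|$ for all $x$. Then $|\zeta|\le1$, which forces $\zeta=u$.

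Suppose the convex hulls of $\{uu^\top:u\in\mathcal E\}$ and $\{vv^\top:v\in\mathcal C\}$ are disjoint. Separate them strictly and subtract a multiple of the identity. This gives a symmetric $A$ with $u^\top Au>0$ on $\mathcal E$ and $v^\top Av<0$ on $\mathcal C$. For small $\lambda>0$, put $|x|_\lambda^2=|x|^2+\lambda x^\top Ax$.

On the unit sphere, the compact set $\{x^\top Ax\le0\}$ misses $\mathcal E$, so $\|x\|$ is bounded away from $1$ there. Hence $\|x\|<|x|_\lambda$ on the whole sphere for small $\lambda$. In the same way, $|x|_\lambda<d\|x\|$ on the whole sphere. By compactness, this contradicts the minimality of $d$. So the hulls meet, and Carathéodory's theorem bounds the supports. ∎

*Remark.* Conversely, (7) certifies that a Euclidean norm satisfying (3) is optimal. If another one satisfies $\|x\|\le|x|'\le d'\|x\|$, then $1\le\mathbb E|u|'^2=\mathbb E|v|'^2\le(d'/d)^2$. For $\ell_p$, coordinate vectors and normalized sign vectors give (7). For the spectral norm, random rank-one matrices and normalized random orthogonal matrices give (7). This yields the values in Table 1.

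Let $\mu=\mathcal N(0,I)$ and $t=\lceil C_0\log(nq)\rceil$. The absolute constants $C_0$ and $C_1$ are taken large.

If $d<C_1t^3$, take $\eta=1$, some $u\in\mathcal E$, and a single solution with cost $\min\{1,\max\{0,\langle u,H\rangle\}\}$. The attack $H'=H+u$ causes a positive absolute loss, which proves the claim in this case.

Now assume $d\ge C_1t^3$, and set

$$\eta=t/d,\qquad\kappa=2^{-16},\qquad W=2^{-11},\qquad J=18t^2/\kappa .$$

Then $\eta\le W$. In both cases $Q\le4n$, because $\eta\ge1/\sqrt n$ and $\mathbb E\|H\|\le\sqrt n$. Define the typical set

$$T=\{y:|\langle u,y\rangle|\le\sqrt t\ \text{ for all }u\in\operatorname{supp}\pi_{\mathcal E}\}.$$

A union bound gives $\mu(T^c)\le2n^2e^{-t/2}$.

**The gain.** Independently draw $u_1,\dots,u_J\sim\pi_{\mathcal E}$ and $z_1,\dots,z_J$ uniform on $[-\sqrt t-1,\sqrt t+1]$. Put

$$g(y)=\max\Big\{0,\ W-\max_{j\le J}|\langle u_j,y\rangle-z_j|\Big\}.$$

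By Lemma B.2, $g$ is 1-Lipschitz for $\|\cdot\|$. The corresponding cost is $1-g\in[0,1]$.

**The veto set.** For independent $v,v'\sim\pi_{\mathcal C}$ and $u\sim\pi_{\mathcal E}$, Lemma B.2 gives

$$\mathbb E\langle v,v'\rangle^2=\operatorname{tr}\Sigma^2=\mathbb E\langle u,v\rangle^2\le d^{-2}.$$

So the Gram matrix $A$ of $t$ independent samples from $\pi_{\mathcal C}$ satisfies $\mathbb E\|A-I\|_F^2\le t^2/d^2$. In particular, $A\succeq I/2$ with probability at least $1/2$.

Draw $v_1,\dots,v_t$ conditioned on this event, and draw independent uniform phases $\omega_1,\dots,\omega_t\in[0,1)$. All of these are independent of $g$. Let $V$ be the union of $T^c$ and the set of $y$ for which

$$\operatorname{dist}(\langle v_j,y\rangle-\omega_j,\ \mathbb Z)\le1/4\quad\text{for at least }3t/4\text{ indices }j .$$

**The marking map.** Let $\beta_j\in[-\frac12,\frac12)$ be congruent to $\omega_j-\langle v_j,H\rangle$ modulo $1$. Put

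$$\delta=\sum_j(A^{-1}\beta)_jv_j,\qquad\tau(H)=H+\delta .$$

Then $\langle v_j,\tau(H)\rangle\equiv\omega_j$ modulo $1$ for every $j$. Moreover,

$$\|\delta\|\le\frac{\sqrt t\,|A^{-1}\beta|}{d}\le\frac td=\eta,\qquad|\delta|^2=\beta^\top A^{-1}\beta\le\frac t2. \tag{8}$$

The vector $\beta$ is uniform on its cube and independent of $(H,v_1,\dots,v_t)$.

**Condition (A1).** Put $p=(W/(\sqrt t+1))^J$. Then $\Pr[g(y)>0]\le p$ for every $y$, with equality for $y\in T$. For $y\in T$, conditionally on $g(y)>0$, the $J$ offsets $\langle u_j,y\rangle-z_j$ are independent and uniform on $(-W,W)$. The conditional mean of $g(y)$ is therefore $W/(J+1)$. As $\mu(T)\ge1/2$, (A1) holds with

$$\gamma=\frac W{2(J+1)}\gtrsim t^{-2}.$$

**Condition (A2).** Given $H$ and the $v_j$, the $t$ phase tests pass independently, each with probability $1/2$. The probability in (A2) is thus at most $p(\mu(T^c)+e^{-t/8})$.

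**Condition (A3).** Write $H'=\tau(H)$, $y=y(H')$ and $D=y-H'$. Exposure at $y$ requires $y\in T$. The case $H\notin T$ contributes at most $p\,\mu(T^c)$. We divide the remaining event into two cases.

*Case 1: $D^\top\Sigma D\le\kappa$, where the mark survives.* If $y\notin V$, then $|\langle v_j,D\rangle|>1/4$ for more than $t/4$ indices. Let $F$ be the event that this happens and $D^\top\Sigma D\le\kappa$. It depends only on $H'$ and the $v_j$.

Consider first a reference law $\Pr_0$, under which $H'\sim\mathcal N(0,I)$ is independent of $(v_1,\dots,v_t,\beta)$. For a fixed $D$ in this case and $v\sim\pi_{\mathcal C}$, (7) and Markov's inequality give $\Pr[|\langle v,D\rangle|>1/4]\le16\kappa$. Conditioning on the Gram matrix costs a factor of at most $2$. So

$$\Pr\nolimits_0[F]\le2\cdot2^t(16\kappa)^{t/4}=2\cdot4^{-t}.$$

Under the true law, $H'\sim\mathcal N(\delta,I)$ given $(v_1,\dots,v_t,\beta)$. By (8), the likelihood ratio has second moment $\mathbb E e^{|\delta|^2}\le e^{t/2}$ under $\Pr_0$. Cauchy–Schwarz gives

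$$\Pr[F]\le\sqrt2\,e^{t/4}2^{-t}\le2e^{-0.4t}.$$

Since $g$ is independent of $H$, the $v_j$ and the phases, this case contributes at most $2pe^{-0.4t}$.

*Case 2: $D^\top\Sigma D>\kappa$, where the gain disappears.* Fix $H,H'$ with $H,y\in T$. Every $u\in\operatorname{supp}\pi_{\mathcal E}$ satisfies $|\langle u,D\rangle|\le2\sqrt t+\eta\le3\sqrt t$. By (7),

$$\kappa<\mathbb E_u\langle u,D\rangle^2\le9W^2+9t\Pr\nolimits_u[|\langle u,D\rangle|>3W].$$

Since $9W^2\le\kappa/2$, the last probability is at least $\kappa/(18t)$.

If $g(H)>0$ and $g(y)>0$, then every $j$ satisfies both $|\langle u_j,D\rangle|\le2W+\eta\le3W$ and $|\langle u_j,H\rangle-z_j|<W$. The pairs $(u_j,z_j)$ are independent of one another and of $(H,H')$. This case therefore contributes at most

$$p\Big(1-\frac\kappa{18t}\Big)^J\le pe^{-t}.$$

**Conclusion.** Conditions (A2) and (A3) hold with $\epsilon=5n^2e^{-t/8}$. Apply Lemma B.1. As in Appendix B.2, discard the decks whose solver is suboptimal on a set of measure above $1/n$. They have probability at most $n\epsilon$. Some remaining deck has loss at least

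$$\tfrac3{16}\gamma-\eta-(q+1)(p+\epsilon)-n\epsilon .$$

For large $C_1$ we have $\eta\le1/(C_1t^2)\le\gamma/16$. For large $C_0$, the last two terms total at most $e^{-t/16}\le\gamma/16$. The loss is therefore at least

$$\gamma/16\gtrsim t^{-2}=d\eta/t^3 . \qquad∎$$

### B.4 Proof of the Upper Bound in Theorem 3.2

**Normalization.** Linear changes of coordinates preserve log-concavity. By (3), costs are 1-Lipschitz for $|\cdot|$, and attacks have Euclidean radius at most $d\eta$. Divide instances and costs by $d\eta$. We may then assume

$$|H-H'|\le1,\qquad M=Q,\qquad\mathbb E|H|\le Q,$$

and we must prove a loss of $O(\log Q)$.

The event $|H|>Q^2$ has probability at most $1/Q$, so it contributes at most $1$ to any expected cost. Conditioning $\mu$ on the complementary ball preserves log-concavity. At the price of adding $1$ to the loss, we run the wrapper for this conditioned measure. Thus we may assume that $H$ and $H'$ lie in a fixed ball of diameter $\rho=2Q^2+2$.

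**Parameters.** Set

$$P=(3+nM)\rho,\qquad K=\lceil n(8nMP^3)^2\rceil,\qquad h=n/K,\qquad R=\lceil(2nMP^2+K\rho)^2\rceil,$$

and let $L_K=\sum_{k\le K}1/k=O(\log Q)$. Note that $hP^2\le1$.

In round $k$, draw $R$ triples of independent samples $X,X'\sim\mu_{k-1,\tilde\theta_{k-1}}$ and $X''\sim\mu_{k-1,\theta_{k-1}}$. Let $\widehat\Gamma_k$ be the average of $\varphi(X)(X-X')$, and let $\hat e_k$ be the average of $X-X''$. Both estimates are unbiased. Their norms are at most $M\rho$ and $\rho$, and their expected errors are at most $M\rho/\sqrt R$ and $\rho/\sqrt R$. The wrapper makes $O(KR)=\operatorname{poly}(Q)$ queries.

The first lemma describes the effect of one observation.

**Lemma B.3.** *Let $\pi$ have mean $a$ and be supported within distance $P$ of $a$. Let $|w|\le P$, $hP^2\le1$, and $\Gamma=\operatorname{Cov}_\pi(\varphi(X),X)$. Put $\xi=a+w+G/\sqrt h$ with $G\sim\mathcal N(0,I)$, and $\pi'(dx)\propto e^{-h|x-\xi|^2/2}\pi(dx)$. Then*

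$$\big|\mathbb E\,\pi'(\varphi)-\pi(\varphi)-h\langle\Gamma,w\rangle\big|\le8M(\sqrt hP)^3 .$$

*Proof.* Translate so that $a=0$, and put $\lambda=\sqrt hP\le1$. All functions below have argument $\zeta\sim\mathcal N(0,I)$, and $\|\cdot\|_{L^2}$ refers to this law. Let

$$r_x(\zeta)=\exp(\sqrt h\langle x,\zeta\rangle-h|x|^2/2).$$

For $|x|\le P$,

$$\|r_x-1-\sqrt h\langle x,\zeta\rangle\|_{L^2}^2=e^{h|x|^2}-1-h|x|^2\le\lambda^4 .$$

Hence $\bar r=\int r_x\,\pi(dx)$ satisfies $\|\bar r-1\|_{L^2}\le\lambda^2$.

Let $F(\zeta)$ be the value of $\pi'(\varphi)-\pi(\varphi)$ when $\xi=\zeta/\sqrt h$. Then $|F|\le M$ and

$$F\bar r=\int(\varphi(x)-\pi(\varphi))\,r_x\,\pi(dx).$$

Therefore $\mathbb E[F\bar r]=0$ and $\|F\bar r-\sqrt h\langle\Gamma,\zeta\rangle\|_{L^2}\le M\lambda^2$. It follows that

$$\|F-\sqrt h\langle\Gamma,\zeta\rangle\|_{L^2}\le2M\lambda^2,\qquad\|F\|_{L^2}\le3M\lambda .$$

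The expected increment equals $\mathbb E[Fr_w]=\mathbb E[F(r_w-\bar r)]$. Also, $\|r_w-\bar r-\sqrt h\langle w,\zeta\rangle\|_{L^2}\le2\lambda^2$. Replacing the two factors by their linear parts changes the expectation by at most $6M\lambda^3+2M\lambda^3$. The product of the linear parts has mean $h\langle\Gamma,w\rangle$. ∎

The second lemma bounds the bias that an attack can put into the observations. Define

$$b_k=\mathbb E[H'\mid\xi_1,\dots,\xi_{k-1}]-a_{k-1}(\theta_{k-1}).$$

**Lemma B.4.** $\sum_{k\le K}\mathbb E|b_k|^2/k\le2L_K$.

*Proof.* Compare the law of $(\xi_1,\dots,\xi_j)$ with the *clean law*, obtained by replacing $H'$ with $H$. By joint convexity and $|H-H'|\le1$, the KL divergence of the first from the second is at most $jh/2$.

Under the clean law, the conditional distribution of $\xi_k$ given the past is $\mu_{k-1,\theta_{k-1}}*\mathcal N(0,I/h)$. Its mean is $a_{k-1}(\theta_{k-1})$. By Hoeffding's lemma, its centered log-moment-generating function at $v$ is at most

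$$|v|^2\big(\rho^2/8+1/(2h)\big)\le|v|^2/h .$$

Under the attacked law, the conditional mean is larger by $b_k$. The variational formula for KL bounds the conditional divergence from below by

$$\sup_v\big(\langle v,b_k\rangle-|v|^2/h\big)=h|b_k|^2/4 .$$

The chain rule now gives $\sum_{k\le j}\mathbb E|b_k|^2\le2j$ for every $j$. Summation by parts against the decreasing weights $1/k$ completes the proof. ∎

**The solver's cost at $Z$.** Condition on $H'$, the earlier observations and the sampling coins. Round $k$ then updates $\mu_{k-1,\tilde\theta_{k-1}}$ as in Lemma B.3, with

$$w_k=\big(H'-a_{k-1}(\theta_{k-1})\big)+\alpha_k+(\hat e_k-e_k),\qquad|w_k|\le\rho+nM\rho+2\rho=P .$$

In the main term $h\langle\Gamma,w_k\rangle$, replace $\Gamma$ by $\widehat\Gamma_k$ and drop $\hat e_k-e_k$. This changes the expectation by at most $2hMP^2/\sqrt R$.

The vector $\alpha_k=-kh\widehat\Gamma_k$ depends only on $\xi_1,\dots,\xi_{k-1}$ and on coins independent of $H'$ and the observations. The remaining term therefore has expectation

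$$-\frac1k\,\mathbb E\langle\alpha_k,b_k+\alpha_k\rangle\le\frac{\mathbb E|b_k|^2-\mathbb E|\alpha_k|^2}{2k}.$$

The errors from Lemma B.3 total at most $8MP^3n\sqrt h\le1$. Summing over $k$ and applying Lemma B.4 gives

$$\mathbb E\varphi(Z)\le\mathbb E_\mu\varphi+L_K-\sum_k\frac{\mathbb E|\alpha_k|^2}{2k}+1+\frac{2nMP^2}{\sqrt R}. \tag{9}$$

**The distance from $Z$ to $H'$.** Let $D_k=|\tilde\theta_k-\theta_k|/(kh)$ and $D_0=0$. We have $e_1=0$, and Brascamp–Lieb gives $|e_k|\le D_{k-1}$ for $k\ge2$. Hence

$$kD_k\le(k-1)D_{k-1}+|\hat e_k+\alpha_k|\le kD_{k-1}+|\alpha_k|+|\hat e_k-e_k| .$$

Using $|\alpha_k|\le(1+|\alpha_k|^2)/2$, we obtain

$$\mathbb E D_K\le\frac{L_K}2+\sum_k\frac{\mathbb E|\alpha_k|^2}{2k}+\frac{K\rho}{\sqrt R}. \tag{10}$$

Let $\theta^\circ=\theta_K-n(H'-H)$. This is the statistic that the clean instance would have produced with the same noise. Given $\theta^\circ$, the law of $H$ is $\mu_{K,\theta^\circ}$. Consider the chain of points

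$$Z,\quad a_K(\tilde\theta_K),\quad a_K(\theta_K),\quad a_K(\theta^\circ),\quad H,\quad H'.$$

Since $Kh=n$, each $\mu_{K,\theta}$ has total variance at most $1$, and $a_K$ is $1/n$-Lipschitz. The expected lengths of the five links are therefore at most $1$, $\mathbb ED_K$, $1$, $1$ and $1$. So $\mathbb E|Z-H'|\le\mathbb ED_K+4$.

**Conclusion.** By (1) and (3), $c(f(Z),H')\le\varphi(Z)+|Z-H'|$. When (9) and (10) are added, the terms in $\alpha_k$ cancel, and the two sampling errors total at most $1$. Thus

$$\mathbb E\,c(f(Z),H')\le\mathbb E_\mu\varphi+\tfrac32L_K+6 .$$

Adding the truncation error and undoing the scaling gives a loss of at most $(\frac32L_K+7)\,d\eta\le C\,d\,\eta\log Q$. ∎
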